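\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\veps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\MP}{Mar\v{c}enko--Pastur}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A \MP\ type theorem for time series\\ with infinite variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the limiting spectral distribution of the sample covariance matrix of independent copies of a time series whose variance may be infinite. The series is either a linear process with innovations attracted to a stable law of any index $\alpha\in(0,2]$, or a possibly nonlinear regularly varying process of index $\alpha<2$. The Stieltjes transform of the limit solves a system of scalar equations, which for $\alpha=2$ is the known equation involving the spectral density. For ARMA processes our assumption on the innovations is also necessary. A convergent algorithm for solving the system is given.
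\end{abstract}

\section{Introduction}

Let $\bX_1,\ldots,\bX_n$ be random vectors of $\mathbb R^p$ and, for a normalising constant $b_n>0$, let
\[
S_n=\frac1{b_n}\sum_{t=1}^n\bX_t\bX_t^\top .
\]
The empirical spectral distribution (ESD) of $S_n$ puts mass $1/p$ at each eigenvalue. Its weak limit as $n\to\infty$ and $p/n\to c\in(0,\infty)$ is the limiting spectral distribution (LSD). For i.i.d.\ entries of unit variance and $b_n=n$, the LSD was found by \citet{MP}. Dependent entries were later treated by \citet{Sil} and \citet{BZ}.

In the time series model, the $p$ coordinates of $(\bX_t)$ are independent copies of one stationary process $(Z_t)$. \citet{Yao} studied the linear process
\begin{equation}\label{lin}
Z_t=\sum_{k\ge0}\phi_k\veps_{t-k},\qquad f(\omega)=\frac1{2\pi}\Big|\sum_{k\ge0}\phi_ke^{ik\omega}\Big|^2,
\end{equation}
with standardised innovations,\footnote{We take the innovations to be i.i.d. They are called a weakly stationary white noise in \citet{Yao}, but this alone is not enough: multiplying an i.i.d.\ noise by a common random factor changes the LSD.} $\E\veps_0^4<\infty$ and $\sum|\phi_k|<\infty$. He showed that the Stieltjes transform $s=s(z)$ of the LSD satisfies
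\begin{equation}\label{yao}
z=-\frac1s+\frac1{2\pi}\int_0^{2\pi}\frac{d\omega}{cs+\{2\pi f(\omega)\}^{-1}};
\end{equation}
see also \citet{PfS}. \citet{MePe} extended \eqref{yao} to regular stationary processes with a second moment, which include \eqref{lin} with $\sum\phi_k^2<\infty$. \citet{Yas} related such results to a law of large numbers for quadratic forms.

For tail index $\alpha<2$ this law of large numbers fails. Following \citet{BAG}, \citet{BDG} found the LSD for i.i.d.\ entries. \citet{BGCD} considered other heavy-tailed or localised vectors, and \citet{HY} and \citet{DHY} studied sample correlation matrices of i.i.d.\ entries. For heavy-tailed \emph{time series}, the theorems we know of concern the largest eigenvalues \citep{DPS,BCHJ}. The spectral density of autocorrelated Wishart--L\'evy matrices has been considered in the physics literature \citep{Ab}.

In this note we obtain the LSD for such series. Theorem~\ref{main} covers linear processes for every $\alpha\in(0,2]$, long memory included, and nonlinear processes with $\alpha<2$ under the usual conditions of extreme value theory. It contains both \eqref{yao} and the limit theorem of \citet{BDG} for covariance matrices. For ARMA processes it covers every innovation law for which a nontrivial LSD exists (Proposition~\ref{converse}).

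\section{A \MP\ type theorem for heavy-tailed processes}

Throughout, $\alpha\in(0,2]$, $\beta=\alpha/2$, and $\xi>0$ is a random variable with $\E e^{-\tau\xi}=e^{-\tau^\beta}$. Thus $\xi=1$ when $\alpha=2$. Complex powers are principal. For a probability measure $\mu$ on $[0,\infty)$ put
\[
s_\mu(z)=\int\frac{\mu(dx)}{x-z},\qquad \psi_\mu(u)=\int\frac{ux}{1+ux}\,\mu(dx),
\]
so that $1+zs_\mu(z)=\psi_\mu(-1/z)$. We write $\psi_\xi$ when $\mu$ is the law of $\xi$.

A real random variable $Y$ is said to have \emph{index $\alpha$} if $\Lambda_Y(u)=1-\E e^{-uY^2}$ is regularly varying at $0$ with exponent $\beta$. For $\alpha<2$ this means that $\PP(|Y|>x)$ is regularly varying with exponent $-\alpha$. For $\alpha=2$ it means that $\E Y^21_{\{|Y|\le x\}}$ is slowly varying. These are the conditions for attraction to a stable law, without the balance of the two tails. We refer to \citet{BGT} for these facts and for the theorems of Karamata and Potter. We consider two classes of processes.

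\begin{description}
\item[(L) Linear processes.] $(Z_t)$ is given by an almost surely convergent series \eqref{lin} with $\phi\neq0$. The $\veps_t$ are i.i.d.\ of index $\alpha\in(0,2]$, and centred if their variance is finite. With $\Lambda=\Lambda_{\veps_0}$, one of the following holds:
\begin{enumerate}
\item $\sum|\phi_k|^\delta<\infty$ for some $0<\delta<\alpha$;
\item $\Lambda(u)\sim Cu^\beta$ as $u\to0$, and $\sum|\phi_k|^\alpha<\infty$.
\end{enumerate}
We put $Q=(\phi_k)_{k\in\Z}$, with $\phi_k=0$ for $k<0$.

\item[(N) Regularly varying processes.] $(Z_t)$ is strictly stationary, $Z_0$ has index $\alpha<2$, and $\Lambda=\Lambda_{Z_0}$. Given $|Z_0|>x$, the finite-dimensional laws of $(Z_t/|Z_0|)$ converge as $x\to\infty$ to those of a process $(\Theta_t)$. There are integers $l_n\to\infty$ and $r_n$, with $l_n=o(r_n)$ and $r_n=o(n)$, such that for all $\delta>0$
\begin{gather}
\lim_{L\to\infty}\limsup_{n\to\infty}\PP\Big(\max_{L<|t|\le r_n}|Z_t|>\delta\sqrt{b_n}\ \Big|\ |Z_0|>\delta\sqrt{b_n}\Big)=0,\label{AC}\\
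n\Delta_n(\delta)/r_n\to0 .\label{mix}
\end{gather}
Here $\Delta_n(\delta)$ is the supremum of $|\PP(A\cap B)-\PP(A)\PP(B)|$ over $k$ and over events $A$, $B$ determined by the variables $Z_t1_{\{|Z_t|>\delta\sqrt{b_n}\}}$ with $1\le t\le k$ and $k+l_n<t\le2n$ respectively. We put $Q=\Theta/\|\Theta\|_\alpha$, where $\|y\|_\alpha^\alpha=\sum_t|y_t|^\alpha$.
\end{description}
In both cases $b_n$ is chosen so that $n\Lambda(1/b_n)\to1$. For innovations of unit variance one may take $b_n=n$.

In case 2 of (L), the summability condition is no restriction, since it follows from the convergence of \eqref{lin} by the three-series theorem. In (N), condition \eqref{AC} implies that $\Theta_t\to0$ as $|t|\to\infty$ \citep[Proposition 4.2]{BS}, and then $\|\Theta\|_\alpha<\infty$ almost surely \citep[Corollary 3.3]{PlS}. So $Q$ is well defined; it is the shape of a cluster of large values. Conditions \eqref{AC} and \eqref{mix} hold for all $m$-dependent regularly varying sequences. See \citet{KS} for Markov and volatility models.

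We need a substitute for the autocovariance matrix. Let $U$ be the shift on $\ell^2=\ell^2(\Z)$, $(Uy)_t=y_{t-1}$. For $\beta<1$ let $\nu(dr)=\beta r^{-1-\beta}dr/\Gamma(1-\beta)$. Take a Poisson process $\{(t_j,r_j,Q^{(j)})\}$ on $\{1,\ldots,n\}\times(0,\infty)\times\ell^2$ whose intensity is the product of the counting measure, $\nu$ and the law of $Q$, and set
\begin{equation}\label{An}
A_n=\sum_j r_j\,(U^{t_j}Q^{(j)})(U^{t_j}Q^{(j)})^\top .
\end{equation}
For $\beta=1$ set $A_n=\sum_{t=1}^n(U^t\phi)(U^t\phi)^\top$. Let $H$ be the weak limit of the mean ESD of the block of $A_n$ indexed by $1,\ldots,n$. Lemma~\ref{lemH} shows that $H$ exists, and that in case (L) it is also the limit of the mean ESD of
\begin{equation}\label{DTD}
D_n^{1/2}T_nD_n^{1/2}.
\end{equation}
Here $T_n$ is the Toeplitz matrix with symbol $2\pi f$, and $D_n$ is diagonal with independent copies of $\xi$ as entries.

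\begin{theorem}\label{main}
Assume (L) or (N), and let $p/n\to c\in(0,\infty)$. Then almost surely the ESD of $S_n$ converges weakly to a nonrandom probability distribution $F$. Put $w(z)=1+zs_F(z)$. There are analytic functions $u,v:\CC\setminus[0,\infty)\to\CC\setminus(-\infty,0]$ such that
\begin{equation}\label{sys}
w=\psi_\xi(v),\qquad cw=\psi_H(u),\qquad cw=\Gamma(1+\beta)\,(-z)^\beta u^\beta v^\beta .
\end{equation}
For each $z<0$, $(u(z),v(z),w(z))$ is the only solution of \eqref{sys} in $(0,\infty)^3$. In particular \eqref{sys} determines $F$.
\end{theorem}

All proofs are in Section~\ref{proofs}. When $\alpha=2$, the first and third equations give $u=cs_F$. Also $H$ is the law of $2\pi f(\omega)$ for uniform $\omega$, by Szeg\H{o}'s theorem for integrable symbols \citep{TZ}. The second equation is then \eqref{yao}, which therefore holds on the whole domain of attraction of the normal law. When $Z_t=\veps_t$, $H$ is the law of $\xi$ and we recover, up to scale, the LSD of \citet[Theorem 1.10]{BDG}.

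\subsection{Shape of the LSD $F$}

Let $\sigma=\E\|Q\|^\alpha$, where $\|\cdot\|$ is the $\ell^2$ norm. In case (L), $\sigma=(\sum\phi_k^2)^\beta$.

\begin{proposition}\label{shape}
In the setting of Theorem~\ref{main}:
\begin{enumerate}
\item $F(\{0\})=\max\{0,\,1-(1-H(\{0\}))/c\}$. In case (L), $H(\{0\})=0$.
\item If $\alpha<2$, then $F$ has on $(0,\infty)$ a density bounded by $x^{-1}\sup_{y>0}y\varrho(y)$, where $\varrho$ is the density of $\xi$.
\item If $\alpha<2$, then $F((x,\infty))\sim\sigma x^{-\beta}/\Gamma(1-\beta)$ as $x\to\infty$.
\end{enumerate}
\end{proposition}

\subsection{Application to ARMA processes}

\begin{proposition}\label{converse}
Let $(Z_t)$ be a causal ARMA process with i.i.d.\ nondegenerate innovations, $\E\log^+|\veps_0|<\infty$, and let $p/n\to c\in(0,\infty)$. There are constants $d_n>0$ for which $d_n^{-1}\sum_{t\le n}\bX_t\bX_t^\top$ has almost surely a nonrandom LSD other than $\delta_0$ if and only if $\veps_0$ has some index $\alpha\in(0,2]$.
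\end{proposition}

\noindent{\bf The AR(1) model.}\quad Let $Z_t=aZ_{t-1}+\veps_t$ with $|a|<1$. Then $T_n^{-1}$ is tridiagonal, with diagonal $(1,1+a^2,\ldots,1+a^2,1)$ and off-diagonal entries $-a$. For $u>0$ we have $\psi_H(u)=\lim n^{-1}\E\tr\{uD_n(uD_n+T_n^{-1})^{-1}\}$. Schur complements taken from the two ends of the matrix iterate the random map $K\mapsto(u\xi+1+a^2-a^2K)^{-1}$, which contracts $[0,1]$ by a factor $a^2$. Hence
\[
\psi_H(u)=\E\,\frac{u\xi}{u\xi+1+a^2-a^2(K+K')},
\]
where $\xi,K,K'$ are independent and $K,K'$ have the invariant law of this map. For $\alpha=2$ this is $u\{(u+1+a^2)^2-4a^2\}^{-1/2}$, in agreement with \citet{Yao}.

\bigskip\noindent{\bf Rearranging the spectral density.}\quad Equation \eqref{yao} depends on $f$ only through the distribution of $f(\omega)$. This is special to $\alpha=2$.

\begin{proposition}\label{rearr}
Fix $\alpha<2$ and $0<a<1$. Consider the MA(1) and ARMA(1,2) filters with transfer functions $1+b\zeta$ and $1+b\zeta(\zeta-a)/(1-a\zeta)$. Their functions $f$ have the same distribution, but their LSDs differ for all sufficiently small $b\ne0$ and all $c$.
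\end{proposition}

\section{A numerical method for solving the equations}

Put
\[
G_\xi(v)=\frac{\psi_\xi(v)}{\Gamma(1+\beta)v^\beta},\quad G_\xi(0)=1,\qquad G_H(u)=\frac{\psi_H(u)}{\Gamma(1+\beta)u^\beta}.
\]
Eliminating $w$ turns \eqref{sys} into a fixed-point problem.
\begin{description}
\item[Algorithm] Given $z\in\CC\setminus[0,\infty)$, start from $v_0=0$ and compute
\[
u_k=-z^{-1}\{cG_\xi(v_k)\}^{1/\beta},\qquad v_{k+1}=-z^{-1}G_H(u_k)^{1/\beta}.
\]
Return $s_k(z)=\{\psi_\xi(v_k)-1\}/z$.
\end{description}

\begin{proposition}\label{algo}
The functions $u_k$, $v_k$, $s_k$ converge to $u$, $v$, $s_F$ locally uniformly on $\CC\setminus[0,\infty)$.
\end{proposition}

The density of $F$ at $x$ is then approximated by $\pi^{-1}\Im s_k(x+i\eta)$ with $\eta$ small and $k$ large. The law $H$ does not depend on $c$, so it has to be computed only once for each process.

\section{Proofs}\label{proofs}

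We first prove a limit theorem for vectors whose quadratic forms are asymptotically stable (Lemma~\ref{core}). This hypothesis replaces the concentration of quadratic forms in \citet{BZ}. We then check it under (L) and under (N). The letter $C$ denotes constants that do not depend on $n$.

\subsection*{Preliminaries}

Put $\kappa=\Gamma(\beta)$ and $L_\mu(\theta)=\int\log(1+\theta x)\mu(dx)$. Since $\theta L_\mu'(\theta)=\psi_\mu(\theta)$, the function $L_\mu$ determines $\mu$. We use the following criterion.
\begin{quote}
($*$) Let $\mu_n$ be the mean ESDs of nonnegative definite matrices whose diagonal entries have uniformly bounded moments of order $\beta/2$. If $L_{\mu_n}(\theta)$ converges for all $\theta>0$, then $\mu_n$ has a weak limit $\mu$, and $L_{\mu_n}\to L_\mu$.
\end{quote}
Indeed, $\int x^{\beta/2}d\mu_n$ is bounded by Jensen's inequality, which gives tightness and uniform integrability of the logarithm. We also use the rank inequality: a change of rank $k$ in the data matrix moves the distribution function of the ESD by at most $k/p$.

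Note that $\|Q\|\le\|Q\|_\alpha\le C$. Let $\cR_\theta$ be the set of symmetric operators $R$ on $\ell^2$ with $0\le R\le\theta I$, and define
\[
m_n(R)=\frac1n\sum_{t=1}^n\E\ip{U^tQ}{RU^tQ}^\beta\in[0,\sigma\theta^\beta],\qquad R\in\cR_\theta ,
\]
where the expectation is over $Q$ only. For a trace class operator $W\ge0$ let $R(W)=\theta(I+\theta W)^{-1}\in\cR_\theta$. For $q\in\ell^2$, with $\|\cdot\|_{\tr}$ the trace norm,
\begin{gather}
\log\det(I+\theta W+\theta qq^\top)-\log\det(I+\theta W)=\log(1+\ip q{R(W)q}),\label{det}\\
\|R(W+qq^\top)-R(W)\|_{\tr}\le\theta\min(1,\theta\|q\|^2).\label{res}
\end{gather}
Finally, for $y\ge0$,
\begin{equation}\label{fru}
\log(1+y)=\int_0^\infty e^{-\tau}(1-e^{-\tau y})\frac{d\tau}\tau .
\end{equation}
For $\beta<1$ we have $\int(1-e^{-ry})\nu(dr)=y^\beta$, so \eqref{fru} gives $\int\log(1+ry)\nu(dr)=\kappa y^\beta$.

\begin{lemma}\label{lip}
For $\theta,\eta>0$ there are a constant $C$ and functions $\tilde m_n$ on $\cR_\theta$ such that $|m_n-\tilde m_n|\le\eta$ and $|\tilde m_n(R)-\tilde m_n(R')|\le Cn^{-1}\|R-R'\|_{\tr}$.
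\end{lemma}

\begin{proof}
Let $Q'$ be the restriction of $Q$ to $[-L,L]$, and put
$\tilde m_n(R)=n^{-1}\sum_t\E(\eta'+\ip{U^tQ'}{RU^tQ'})^\beta$.
Then $|m_n-\tilde m_n|\le\eta'^\beta+\E(2\theta\|Q\|\|Q-Q'\|)^\beta$, which is at most $\eta$ for small $\eta'>0$ and large $L$. The function $y\mapsto(\eta'+y)^\beta$ is Lipschitz on $[0,\infty)$. Moreover $\sum_t(U^tQ')(U^tQ')^\top\le\|Q'\|_1^2I\le CI$, so $\sum_t|\ip{U^tQ'}{(R-R')U^tQ'}|\le C\|R-R'\|_{\tr}$.
\end{proof}

We embed $A_n$ in an increasing process $(B_\lambda)_{\lambda\ge0}$. For $\beta=1$ put $B_\lambda=(\lambda/n)A_n$. For $\beta<1$ let $B_\lambda$ be the sum \eqref{An} over Poisson points that arrive in time, with $\lambda/n$ times the original intensity up to time $\lambda$. In both cases $B_\lambda$ has the law of $(\lambda/n)^{1/\beta}A_n$, and for fixed $W$
\begin{equation}\label{der}
\E\log\det(I+\theta W+\theta B_\lambda)=\log\det(I+\theta W)+\kappa\int_0^\lambda\E\,m_n(R(W+B_y))\,dy .
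\end{equation}
For $\beta=1$ this follows by differentiation. For $\beta<1$, $B_\lambda$ is a sum of jumps that converges in trace norm, and the log-determinant is Lipschitz in that norm. So the increment of the log-determinant is the sum of its jumps, which are given by \eqref{det}. The compensation formula for Poisson processes now yields \eqref{der}.

\begin{lemma}\label{lemH}
The law $H$ exists, and $n^{-1}\E\log\det(I+uA_n)\to L_H(u)$ locally uniformly in $u\ge0$. In case (L), the mean ESD of \eqref{DTD} converges to $H$. For $u>0$,
\begin{equation}\label{GH}
G_H(u)=\lim_{n\to\infty}\E\,m_n((I+uA_n)^{-1}).
\end{equation}
The function $G_H$ is nonincreasing and $G_H(0+)=\sigma$. In particular $H\ne\delta_0$.
\end{lemma}

\begin{proof}
Let $a_n(u)=\E\log\det(I+uA_n)$. The map $W\mapsto\log\det(I+W)$ is subadditive on nonnegative operators. Hence $a_n(u)\le n\kappa\sigma u^\beta$ and $a_{n+n'}\le a_n+a_{n'}$, and so $a_n(u)/n$ converges. Let $P$ be the projection on the coordinates $1,\ldots,n$, and $P'=I-P$. By Fischer's inequality and subadditivity,
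\begin{align*}
0\le a_n(u)-\E\log\det(I+uPA_nP)&\le\E\log\det(I+uP'A_nP')\\
&\le\kappa u^\beta\sum_{t=1}^n\E\|P'U^tQ\|^\alpha=o(n).
\end{align*}
Each diagonal entry of $A_n$ is distributed as $\xi$ times a constant not exceeding $(\E\|Q\|_\alpha^\alpha)^{1/\beta}$. So ($*$) shows that $H$ exists and that $a_n/n\to L_H$. The convergence is locally uniform by monotonicity. In case (L), $A_n=\sum_{t\le n}\xi_t(U^t\phi)(U^t\phi)^\top$ with i.i.d.\ copies $\xi_t$ of $\xi$. It has the same nonzero eigenvalues as \eqref{DTD}, so ($*$) applies to \eqref{DTD} with the same limit.

Formula \eqref{der} with $W=0$, $\theta=1$ and $\lambda=nu^\beta$ gives
\[
ua_n'(u)/n=\Gamma(1+\beta)u^\beta\,\E\,m_n((I+uA_n)^{-1}).
\]
The functions $a_n/n$ are concave, so their derivatives converge to $L_H'$. This proves \eqref{GH} and the monotonicity of $G_H$. Finally $m_n(I)=\sigma$ and $\|I-(I+uA_n)^{-1}\|_{\tr}\le\log\det(I+uA_n)$. By Lemma~\ref{lip}, $|G_H(u)-\sigma|\le2\eta+C_\eta u^\beta$ for every $\eta>0$.
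\end{proof}

Define
\[
h(m)=\E\log(1+m^{1/\beta}\xi)=\int_0^\infty e^{-\tau}(1-e^{-m\tau^\beta})\frac{d\tau}\tau,\qquad m\ge0 .
\]
Differentiating both expressions gives
\begin{equation}\label{Gxi}
G_\xi(v)=\frac{h'(v^\beta)}\kappa=\frac1\kappa\int_0^\infty\tau^{\beta-1}e^{-\tau-v^\beta\tau^\beta}d\tau=\E(1+v\xi)^{-\beta}.
\end{equation}
Thus $h'$ decreases strictly from $\kappa$ to $0$. Put
\[
J(y)=\sup_{m\ge0}\{h(m)-\kappa ym\},\qquad0<y\le1 .
\]
The function $J$ is convex and $J(0+)=\infty$. If $G_\xi(v)=y$, the supremum is attained at $m=v^\beta$, and $J'(y)=-\kappa v^\beta$.

\subsection*{Vectors with asymptotically stable quadratic forms}

\begin{lemma}\label{core}
Let $x=x^{(n)}$ be random vectors of $\ell^2$ such that for every $\theta>0$
\begin{equation}\label{Q}
\sup_{R\in\cR_\theta}\big|\E e^{-\ip x{Rx}}-e^{-m_n(R)}\big|\longrightarrow0 .
\end{equation}
Let $x_1,\ldots,x_p$ be independent copies of $x$, with $p/n\to c$. Then the mean ESD of the Gram matrix $(\ip{x_i}{x_j})_{i,j\le p}$ converges to a probability distribution $F$, and
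\begin{equation}\label{var}
cL_F(\theta)=\min_{0<y\le1}\big\{L_H(\theta(cy)^{1/\beta})+cJ(y)\big\},\qquad\theta>0 .
\end{equation}
\end{lemma}

\begin{proof}
We replace the vectors $x_i$, one at a time, by increments of $B_\lambda$. The idea of choosing the path as one goes along is borrowed from the adaptive interpolation method of \citet{BM}.

\emph{Truncation.} Let $\eta_n$ be $1/n$ plus the supremum in \eqref{Q} for $\theta=1$. Taking $R=I/K$ gives $\PP(\|x\|^2>K)\le2(\sigma K^{-\beta}+\eta_n)$ for $K\ge1$. Replace $x$ by $0$ when $\|x\|^2>\eta_n^{-1/\beta}$. This event has probability $o(1)$, so neither \eqref{Q} nor, by the rank inequality, the limit of the mean ESD is affected. We now have $\PP(\|x\|^2>K)\le CK^{-\beta}$ for all $K\ge1$. Hence $\E\|x\|^\beta\le C$.

\emph{Increments.} Fix $\theta$ and take $(B_\lambda)$ independent of the $x_i$. For $0\le k\le p$ put $W_{k,\lambda}=\sum_{i\le k}x_ix_i^\top+B_\lambda$ and
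\[
\Phi(k,\lambda)=\E\log\det(I+\theta W_{k,\lambda}),\qquad M(k,\lambda)=\E\,m_n(R(W_{k,\lambda})).
\]
We claim that, uniformly in $k<p$, $\lambda\in[0,p]$ and $y\in[0,1]$,
\begin{align}
\Phi(k,\lambda+y)-\Phi(k,\lambda)&=\kappa yM(k,\lambda)+o(1),\label{inc1}\\
\Phi(k+1,\lambda)-\Phi(k,\lambda)&=h(M(k,\lambda))+o(1).\label{inc2}
\end{align}
First, $\E\|R(W_{k,\lambda+y})-R(W_{k,\lambda})\|_{\tr}\le C$. For $\beta<1$ this follows by summing \eqref{res} over the jumps, since $\int\min(1,r)\nu(dr)<\infty$. For $\beta=1$ it follows from the resolvent identity and $\tr A_n=n\sigma$. By Lemma~\ref{lip}, $M(k,\lambda+y)-M(k,\lambda)\to0$ uniformly, and \eqref{der} gives \eqref{inc1}.

By \eqref{det}, the left side of \eqref{inc2} is $\E\log(1+\ip{x_{k+1}}{R(W_{k,\lambda})x_{k+1}})$. For $R\in\cR_\theta$ we have $1-\E e^{-\tau\ip x{Rx}}\le C\tau^{\beta/2}$. So \eqref{fru}, \eqref{Q} and dominated convergence give
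\[
\sup_{R\in\cR_\theta}\big|\E\log(1+\ip x{Rx})-h(m_n(R))\big|\to0 .
\]
Since $h$ is Lipschitz, it remains to show that $\E|m_n(R(W_{k,\lambda}))-M(k,\lambda)|\to0$ uniformly. By Lemma~\ref{lip} it suffices to bound the variance of $\tilde m_n(R(W_{k,\lambda}))$. By \eqref{res}, changing one $x_i$ changes this variable by at most $C/n$, and adding a Poisson point $(t,r,Q)$ changes it by at most $C\min(1,r)/n$. Apply the Efron--Stein inequality to the $x_i$. For the Poisson process use the Poincar\'e inequality, which bounds the variance by the integral, against the intensity, of the mean squared effect of an added point \citep[Theorem 18.7]{LP}. The variance is at most $C(k+\lambda)/n^2=O(1/n)$. This proves \eqref{inc2}.

\emph{Interpolation.} Take numbers $y_0,\ldots,y_{p-1}\in(0,1]$. Put $\lambda_k=y_k+\cdots+y_{p-1}$, $\lambda_p=0$ and $M_k=M(k,\lambda_{k+1})$. Apply \eqref{inc1} and \eqref{inc2} at $(k,\lambda_{k+1})$ and sum over $k$. Uniformly in the $y_k$,
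\begin{equation}\label{sum}
\Phi(p,0)=\Phi(0,\lambda_0)+\sum_{k=0}^{p-1}\{h(M_k)-\kappa y_kM_k\}+o(n).
\end{equation}
The choice $y_k=y$ gives
\[
\Phi(p,0)\le\Phi(0,py)+pJ(y)+o(n).
\]
For the reverse bound, note that $M_k$ depends only on $y_{k+1},\ldots,y_{p-1}$. We may therefore define $y_k=h'(M_k)/\kappa$ successively for $k=p-1,\ldots,0$. The $k$th term in \eqref{sum} is then $J(y_k)$. By convexity, with $\bar y=\lambda_0/p$,
\[
\Phi(p,0)\ge\Phi(0,p\bar y)+pJ(\bar y)+o(n).
\]
By Lemma~\ref{lemH}, $\Phi(0,py)/n\to L_H(\theta(cy)^{1/\beta})$ uniformly in $y\in[0,1]$. Hence $\Phi(p,0)/n$ converges to the right side of \eqref{var}. Since $\Phi(p,0)/p=L_{\mu_n}(\theta)$, where $\mu_n$ is the mean ESD of the Gram matrix, ($*$) completes the proof.
\end{proof}

Condition \eqref{Q} is unaffected by adding to $x$ a vector that tends to $0$ in probability, because
\begin{equation}\label{pert}
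\big|e^{-\ip x{Rx}}-e^{-\ip{x'}{Rx'}}\big|\le\min(1,\sqrt\theta\,\|x-x'\|),\qquad R\in\cR_\theta .
\end{equation}
In the next two subsections $x=b_n^{-1/2}(Z_1,\ldots,Z_n)$, extended by zeros to an element of $\ell^2$. Thus $S_n$ is the Gram matrix of $p$ independent copies of $x$.

\subsection*{Quadratic forms of linear processes}

The next lemma is a self-normalised version of an estimate of \citet{BAG}; see also \citet{DHY}.

\begin{lemma}\label{off}
Let the $\veps_t$ be i.i.d.\ and nondegenerate, with $\E\veps_0^2=\infty$ or $\E\veps_0=0$. Let $e_t=\sqrt{u_n}\,\veps_t$, where $n\Lambda_{\veps_0}(u_n)$ is bounded. Then
\[
\frac{\sum_{t\ne t'}A_{tt'}e_te_{t'}}{1+\max_{t\le n}e_t^2}\longrightarrow0
\]
in probability, uniformly over symmetric $n\times n$ matrices $A$ with $\|A\|\le C$.
\end{lemma}

\begin{proof}
We may assume that $A$ has zero diagonal. Note that $\sum A_{tt'}^2\le Cn$. Put $I_t=1_{\{|e_t|>1\}}$ and $e_t'=e_t(1-I_t)$. Then $\E I_t$ and $\E e_t'^2$ are $O(1/n)$. Under either assumption, $(\E\veps_01_{\{|\veps_0|\le K\}})^2=o(\E\veps_0^21_{\{|\veps_0|\le K\}})$ as $K\to\infty$. So the vector $\E e'$ has norm $o(1)$. The quadratic form of $A$ at $e'-\E e'$ has second moment at most $Cn^{-2}\sum A_{tt'}^2=O(1/n)$. Hence $\ip{e'}{Ae'}\to0$ in probability. The remaining terms are bounded by
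\[
2\max_t|e_t|\sum_tI_t|(Ae')_t|+\max_te_t^2\sum_{t,t'}|A_{tt'}|I_tI_{t'} .
\]
As $(Ae')_t$ is independent of $I_t$, the Cauchy--Schwarz inequality shows that both sums have mean $O(n^{-1/2})$.
\end{proof}

\begin{lemma}\label{lemL}
Under (L), there are nonrandom vectors $x^\circ=x^\circ_n$ such that $x-x^\circ$ satisfies \eqref{Q}.
\end{lemma}

\begin{proof}
Put $e_t=\veps_t/\sqrt{b_n}$; the maximum of $e_t^2$ over $1\le t\le n$ is tight. Suppose first that the filter is finite. Then $x-\sum_{t=1}^ne_tU^t\phi$ involves a bounded number of the $e_t$, and tends to $0$ in probability. The quadratic form of $R$ at $\sum e_tU^t\phi$ is $\ip e{Ae}$, where $A_{tt'}=\ip{U^t\phi}{RU^{t'}\phi}$ and $\|A\|\le\theta\|\phi\|_1^2$. By Lemma~\ref{off} only the diagonal of $A$ matters. Since $n\Lambda(\tau/b_n)\to\tau^\beta$ uniformly for bounded $\tau\ge0$,
\[
\E e^{-\sum_tA_{tt}e_t^2}=\prod_t\{1-\Lambda(A_{tt}/b_n)\}=e^{-m_n(R)}+o(1)
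\]
uniformly in $R$. This is \eqref{Q}.

For a general filter, let $x^L$ be defined like $x$ from $(\phi_0,\ldots,\phi_L)$. As $L\to\infty$, the corresponding functions $m_n$ converge to those of $\phi$, uniformly in $n$ and $R\in\cR_\theta$. So if $L_n\to\infty$ slowly enough, $x^{L_n}$ satisfies \eqref{Q} with $Q=\phi$.

Let $\rho=x-x^{L_n}$, and let $\rho'$ be an independent copy. Then $\rho-\rho'$ is a sum of independent symmetric vectors $V_j$, one for each innovation. Averaging over their signs and using Jensen's inequality gives $\E\min(1,\|\sum V_j\|^2)\le\sum\E\min(1,\|V_j\|^2)$. Splitting each $\|V_j\|^2$ into coordinates, we obtain
\[
\E\min(1,\|\rho-\rho'\|^2)\le8n\sum_{k>L_n}\Lambda(\phi_k^2/b_n)\le C\sum_{k>L_n}|\phi_k|^\delta\longrightarrow0 .
\]
The second inequality is Potter's bound in case 1 of (L), and it holds with $\delta=\alpha$ in case 2. By Fubini's theorem there are nonrandom $x^\circ$ with $\E\min(1,\|\rho-x^\circ\|^2)\to0$. Now apply \eqref{pert}.
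\end{proof}

\subsection*{Quadratic forms of regularly varying processes}

\begin{lemma}\label{lemN}
Under (N), $x$ satisfies \eqref{Q}.
\end{lemma}

\begin{proof}
We use blocks, as in \citet{DH}, but must also control the interaction of different blocks through $R$. All estimates are uniform in $R\in\cR_\theta$.

Let $Y_t=Z_t/\sqrt{b_n}$, $\delta>0$ and $E_t=\{|Y_t|>\delta\}$. For a sequence $y$, let $[y]$ have entries $y_t1_{\{|y_t|>\delta\}}$. By Karamata's theorems, $n\PP(Y_0^2>r)\to\nu((r,\infty))$ and $\limsup_n\E\|x-[x]\|^2=O(\delta^{2-\alpha})$. Put $g(y)=1-e^{-\ip y{Ry}}$ and
\[
m_n^\delta(R)=\frac1n\sum_{t=1}^n\int\E\,g(U^t[\sqrt rQ])\,\nu(dr).
\]
Without the brackets this is $m_n(R)$. Since $\|Q\|\le1$,
\[
|m_n^\delta(R)-m_n(R)|\le\int\E\min\big\{1,\,2\theta\sqrt r\,\|\sqrt rQ-[\sqrt rQ]\|\big\}\,\nu(dr),
\]
which tends to $0$ with $\delta$ by dominated convergence. In view of \eqref{pert}, it is enough to prove for fixed $\delta$ that
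\begin{equation}\label{goal}
\E e^{-\ip{[x]}{R[x]}}=e^{-m_n^\delta(R)}+o(1).
\end{equation}
Let $\eta_L=\limsup_nn\PP(E_0\cap\bigcup_{L<|t|\le r_n}E_t)$. By \eqref{AC}, $\eta_L\to0$ as $L\to\infty$. Put $r_n'=r_n-l_n$.

\emph{Step 1: distant pairs.} We show that
\begin{equation}\label{pair}
\max_{l_n<k\le n}n\PP(E_0\cap E_k)\to0 .
\end{equation}
For $k\le r_n$ this follows from \eqref{AC}. For $k>r_n$, let $N$ count the $t\in[1,r_n']$ such that $E_t\cap E_{t+k}$ occurs but no $E_{t'}$ with $L<|t'-t|\le r_n$ does. Any two such $t$ are within distance $L$, so $N\le L+1$. If $N>0$, both $[1,r_n']$ and $[1+k,r_n'+k]$ contain an exceedance. Therefore $\E N\le(L+1)\{(r_n'\PP(E_0))^2+\Delta_n(\delta)\}$. By stationarity and \eqref{mix},
\[
n\PP(E_0\cap E_k)\le\eta_L+o(1)+n\E N/r_n'=\eta_L+o(1)
\]
uniformly in $k$. Letting $L\to\infty$ proves \eqref{pair}.

\emph{Step 2: factorisation.} For $1\le j\le n/r_n$, let $x_{(j)}$ be the restriction of $[x]$ to the block $\{(j-1)r_n+1,\ldots,(j-1)r_n+r_n'\}$. Only $o(n)$ indices are left out, so $[x]=\sum_jx_{(j)}$ with probability $1-o(1)$.

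For $\eta>0$, each row of $R$ has at most $\theta^2/\eta^2$ entries of modulus larger than $\eta$. By \eqref{pair}, with probability $1-o(1)$ none of these entries joins two exceedances in different blocks. On that event
\[
\Big|\sum_{j\ne j'}\ip{x_{(j)}}{Rx_{(j')}}\Big|\le\eta\,\|[x]\|_1^2 .
\]
The number and the sizes of the exceedances are tight, and $\eta$ is arbitrary. So this sum tends to $0$ in probability. Using \eqref{mix} and $\E g(x_{(j)})\le Cr_n/n$, we get
\[
\E e^{-\ip{[x]}{R[x]}}=\prod_j\{1-\E g(x_{(j)})\}+o(1)=\exp\Big\{-\sum_j\E g(x_{(j)})\Big\}+o(1).
\]

\emph{Step 3: clusters.} For finitely supported $y\neq0$, let $\bar g(y)$ be $g(y)$ divided by the number of nonzero entries of $y$. Then $\E g(x_{(j)})$ is the sum of $\E\{\bar g(x_{(j)});E_t\}$ over the $t$ in block $j$. Let $\Pi_L$ denote restriction to $[-L,L]$. Only $o(n)$ indices lie outside the blocks or within distance $L$ of their ends. Hence $\sum_j\E g(x_{(j)})$ is within $\eta_L+o(1)$ of
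\begin{equation}\label{loc}
\sum_{t=1}^n\E\{\bar g(U^t\Pi_L[Y]);E_0\}.
\end{equation}
We now use the representation of the tail measure in \citet[Theorem 3.1 and Lemma 3.7]{PlS}. In our normalisation it gives the weak convergence of finite measures
\[
n\PP(\Pi_LY\in\cdot\,,\,E_0)\longrightarrow\sum_{k\in\Z}\int\PP\big(\sqrt r\,\Pi_LU^{-k}Q\in\cdot\,,\ \sqrt r|Q_k|>\delta\big)\,\nu(dr).
\]
The limit gives no mass to the sets $\{|y_t|=\delta\}$. The integrand in \eqref{loc} depends on $(R,t)$ only through a block of $R$ of order $2L+1$. This block ranges over a compact set, and the dependence is Lipschitz when $\Pi_LY$ is bounded. So the convergence is uniform in $(R,t)$, and \eqref{loc} equals
\[
\frac1n\sum_{t=1}^n\sum_{k\in\Z}\int\E\big\{\bar g(U^t\Pi_LU^{-k}[\sqrt rQ]);\ \sqrt r|Q_k|>\delta\big\}\,\nu(dr)+o(1).
\]
The measure on the triples $(k,r,Q)$ with $\sqrt r|Q_k|>\delta$ has finite mass $\delta^{-\alpha}/\Gamma(1-\beta)$, and $[\sqrt rQ]$ has finite support. By dominated convergence, removing $\Pi_L$ causes an error that tends to $0$ as $L\to\infty$, uniformly in $n$. After that, replacing $U^{t-k}$ by $U^t$ changes the average over $t$ by at most $\min(1,2|k|/n)$, so the total change is $o(1)$. Summation over $k$ now turns $\bar g$ into $g$, and the result is $m_n^\delta(R)$. Letting $n\to\infty$ and then $L\to\infty$ proves \eqref{goal}.
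\end{proof}

\subsection*{Proof of Theorem~\ref{main} and Proposition~\ref{algo}}

By Lemmas~\ref{core}, \ref{lemL} and \ref{lemN}, the mean ESD of $S_n$ converges to a law $F$ satisfying \eqref{var}. Here we used that subtracting $x^\circ$ from every row is a change of rank one. The rows are independent, and changing one of them moves the distribution function of the ESD by at most $1/p$. McDiarmid's inequality and the Borel--Cantelli lemma therefore give almost sure convergence.

\emph{The equations for $z=-1/\theta<0$.} The function minimised in \eqref{var} tends to $\infty$ as $y\to0$. Its derivative at $y=1$ is positive, since $J'(1)=0$ and $H\ne\delta_0$. So it has a minimiser $y\in(0,1)$. Put $u=\theta(cy)^{1/\beta}$ and define $v>0$ by $G_\xi(v)=y$. The derivative in $y$ vanishes, which gives
\[
\psi_H(u)=c\,\Gamma(1+\beta)\,yv^\beta=c\psi_\xi(v)=\Gamma(1+\beta)(uv/\theta)^\beta .
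\]
Moreover $cL_F(\theta')\le L_H(\theta'(cy)^{1/\beta})+cJ(y)$ for all $\theta'>0$, with equality at $\theta$. The derivatives at $\theta$ must agree, so $c\psi_F(\theta)=\psi_H(u)$. As $w=\psi_F(\theta)$, this proves \eqref{sys}.

For any positive solution, $\psi_H(u)=c\psi_\xi(v)$ makes $u$ a strictly increasing function of $v$. On the other hand $u^\beta=c\theta^\beta G_\xi(v)$ makes it a strictly decreasing one. So the solution is unique.

\emph{The algorithm and complex $z$.} Let $z<0$. Since $G_\xi$ and $G_H$ are nonincreasing, the sequence $v_k$ is nondecreasing, with $v_1>0$ and $v_k\le\theta\sigma^{1/\beta}$. The limit of $(u_k,v_k)$ yields a positive solution of \eqref{sys}, so it is $(u,v)$.

By Vitali's theorem \eqref{GH} extends to $u\in\CC\setminus(-\infty,0]$, and so does the identity $G_\xi(u)=\E(1+u\xi)^{-\beta}$ from \eqref{Gxi}. Both $G_H(u)$ and $G_\xi(u)$ are nonzero. These formulas show that their arguments lie between $0$ and $-\beta\arg u$, and that their moduli are at most $C\sup_{x\ge0}|1+ux|^{-\beta}$. Put $\theta=-1/z$. By induction, $u_k$ and $v_{k+1}$ are analytic and nonzero on $\CC\setminus[0,\infty)$, their arguments lie between $0$ and $\arg\theta$, and their moduli are at most
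\[
C|\theta|\sup_{x\ge0}|1+\theta x|^{-1}=C/\operatorname{dist}(z,[0,\infty)).
\]
By Vitali's theorem they converge locally uniformly. By Hurwitz's theorem the limits $u,v$ do not vanish, so they avoid $(-\infty,0]$. The identity theorem extends \eqref{sys} to $\CC\setminus[0,\infty)$, and $s_k\to s_F$ follows. \qed

\subsection*{Proof of Proposition~\ref{shape}}

1. As $\theta=-1/z\to\infty$, $w$ increases to $1-F(\{0\})>0$. By \eqref{sys}, $u$ and $v$ increase and $uv\to\infty$, so at least one of them tends to $\infty$. Hence $w\to\min\{1,(1-H(\{0\}))/c\}$.

In case (L), let $\phi_j$ be the first nonzero coefficient. The distance of $U^t\phi$ from the span of the $U^{t'}\phi$, $t'>t$, is at least $|\phi_j|$. So $\det T_n\ge\phi_j^{2n}$, and $L_H(u)\ge\log u+\E\log\xi+\log\phi_j^2$. Since $L_H(u)/\log u\to1-H(\{0\})$ as $u\to\infty$, we get $H(\{0\})=0$.

2. Let $\Im z>0$. The function $v$ is nonconstant and has nonnegative imaginary part on the upper half-plane. So $\zeta=-1/v(z)$ has $\Im\zeta>0$, and by the first equation in \eqref{sys},
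\[
\Im\int\frac{x\,F(dx)}{x-z}=\Im\int\frac{y\varrho(y)\,dy}{y-\zeta}\le\pi\sup_{y>0}y\varrho(y).
\]
The supremum is finite for a stable density. Stieltjes inversion for the measure $xF(dx)$ gives the claim.

3. As $\theta\to0$ we have $v\to0$, so $u^\beta=c\theta^\beta G_\xi(v)\sim c\theta^\beta$. By Lemma~\ref{lemH}, $\psi_F(\theta)=\psi_H(u)/c\sim\Gamma(1+\beta)\sigma\theta^\beta$. Now $\psi_F(\theta)$ is the Laplace--Stieltjes transform at $1/\theta$ of the increasing function $y\mapsto\int(1-e^{-yx})F(dx)$. By Karamata's Tauberian theorem this function is equivalent to $\sigma y^\beta$ as $y\to0$. A second application of that theorem gives the tail of $F$. \qed

\subsection*{Proof of Proposition~\ref{converse}}

Sufficiency follows from Theorem~\ref{main} and Proposition~\ref{shape}, since the filter decays geometrically and centring is a change of rank one. For necessity, let $F\ne\delta_0$ be the LSD. We may assume that $\E\veps_0^2=\infty$ and $\|\phi\|=1$.

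The Hankel matrix $(\phi_{j+k})$ of an ARMA filter has finite rank. So after a change of bounded rank, the rows of the data matrix are independent copies of $\sum_{t=1}^n\veps_tU^t\phi$. Let $\mu_n$ be the mean ESD of their Gram matrix. Then $\psi_{\mu_n}(\theta/d_n)\to\psi_F(\theta)$. Put $\chi(y)=y/(1+y)$ and $\Lambda_*(u)=\E\chi(u\veps_0^2)$. We claim that if $n\Lambda_*(u_n)=\eta\in(0,1]$, then
\begin{equation}\label{dil}
\limsup_n|\psi_{\mu_n}(u_n)-\eta|\le C_0\eta^2,
\end{equation}
where $C_0$ depends only on $\phi$ and $c$.

Multiply the rows by $\sqrt{u_n}$ and call them $x_i$. Write $x_p=\sum e_tU^t\phi$ and $W=\sum_{i<p}x_ix_i^\top$. By the Schur complement formula, $\psi_{\mu_n}(u_n)=\E\chi(\ip e{Ae})$, where $A_{tt'}=\ip{U^t\phi}{(I+W)^{-1}U^{t'}\phi}$ is independent of $e$. We have $\|A\|\le\|\phi\|_1^2$ and $0\le A_{tt}\le1$. Since $\chi$ is concave and subadditive,
\[
\sum_t\E(1-A_{tt})\le\|\phi\|_1^2\,\E\tr\chi(W)\le\|\phi\|_1^2\,p\,\E\chi(\|x_1\|^2)\le Cn\eta .
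\]
So with probability at least $1-C\eta^2$, no $t$ has both $|e_t|>1$ and $A_{tt}<1/2$. On that event $1+\max e_t^2\le2(1+\sum y_t)$, where $y_t=A_{tt}e_t^2$. Since $|\chi(y')-\chi(y)|\le|y'-y|/(1+y)$, Lemma~\ref{off} gives $|\psi_{\mu_n}(u_n)-\E\chi(\sum y_t)|\le C\eta^2+o(1)$. Next, $0\le\chi(y)+\chi(y')-\chi(y+y')\le2\chi(y)\chi(y')$, and by induction
\[
0\le\sum_t\chi(y_t)-\chi\Big(\sum_ty_t\Big)\le\sum_{t\ne t'}\chi(y_t)\chi(y_{t'}).
\]
The right side has mean at most $\eta^2$. Finally $A_{tt}\chi(e_t^2)\le\chi(y_t)\le\chi(e_t^2)$, so $\eta-C\eta^2\le\sum\E\chi(y_t)\le\eta$. This proves \eqref{dil}.

Apply \eqref{dil} with $\eta=\psi_F(\theta)\pm4C_0\psi_F(\theta)^2$. As $\psi_{\mu_n}$ and $\Lambda_*$ are increasing, we obtain for all small $\theta>0$
\begin{equation}\label{dil2}
\limsup_n|n\Lambda_*(\theta/d_n)-\psi_F(\theta)|\le4C_0\psi_F(\theta)^2 .
\end{equation}
In particular $d_n\to\infty$. Fix $\tau\in(0,1)$. For small $u$, let $n$ be the last index with $\theta/d_n\ge u$, so that $\theta/d_{n+1}<u\le\theta/d_n$. Use \eqref{dil2} at $\theta$ and at $\tau\theta$. It shows that every limit point of $\Lambda_*(\tau u)/\Lambda_*(u)$ as $u\to0$ is within a factor $1+O(\psi_F(\theta))$ of $\psi_F(\tau\theta)/\psi_F(\theta)$. Letting $\theta\to0$, we see that there is only one limit point. It lies in $[\tau,1]$ by concavity.

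Thus $\Lambda_*$ is regularly varying with some exponent $\beta\in[0,1]$. If $\beta=0$, then $n\Lambda_*(\tau\theta/d_n)$ and $n\Lambda_*(\theta/d_n)$ have the same limit points for every $\tau$, which contradicts \eqref{dil2} as $\tau\to0$. So $\beta>0$. Since $\Lambda_*(u)=\int e^{-y/u}d\Lambda_{\veps_0}(y)$, Karamata's Tauberian theorem shows that $\veps_0$ has index $2\beta$. \qed

\subsection*{Proof of Proposition~\ref{rearr}}

Both transfer functions have the form $1+bB(\zeta)$, where $B=\sum_{j\ge1}B_j\zeta^j$ is a Blaschke product vanishing at $0$. Such a function preserves the uniform measure on the circle. So $k(\omega)=2\Re B(e^{i\omega})$ and $2\pi f=1+b^2+bk$ have the same distributions in the two models.

Let $K$ be the Toeplitz matrix of $k$; it has zero diagonal and $\|K\|\le2$. Put $u=(1+b^2)^{-1}$, $\eta=bu$ and $E=D_n(I+D_n)^{-1}$. Then
\[
\log\det(I+uD_nT_n)=\log\det(I+D_n)-\sum_{j=1}^4\frac{(-\eta)^j}j\tr(EK)^j+O(n|\eta|^5).
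\]
Let $m$ and $V>0$ be the mean and variance of $\xi/(1+\xi)$, and let $\langle\cdot\rangle$ denote the average over $\omega$. Neighbouring indices in $\tr(EK)^j$ are distinct. Hence $n^{-1}\E\tr(EK)^j\to m^j\langle k^j\rangle$ for $j\le3$, while
\[
n^{-1}\E\tr(EK)^4\to m^4\langle k^4\rangle+2m^2V\langle k^2\rangle^2+2V^2\sum_jB_j^4 .
\]
In both models $\sum B_j^2=1$. But $\sum B_j^4=1$ in the first and $\sum B_j^4<1$ in the second. So the two values of $L_H(u)$ differ for small $b\ne0$.

It remains to note that $F$ and $c$ determine $H$. For $z<0$, the first and third equations in \eqref{sys} give $v(z)$ and $u(z)$. The second then gives the analytic function $\psi_H$ on an interval. \qed

\begin{thebibliography}{99}
\small
\bibitem[\AA berg(2013)]{Ab} \AA berg, S. (2013). Spectral density of autocorrelated Wishart--L\'evy matrices. \emph{J. Phys. A} 46, 345101.
\bibitem[Bai and Zhou(2008)]{BZ} Bai, Z. and Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. \emph{Statist. Sinica} 18, 425--442.
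\bibitem[Barbier and Macris(2019)]{BM} Barbier, J. and Macris, N. (2019). The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. \emph{Probab. Theory Related Fields} 174, 1133--1185.
\bibitem[Basrak et al.(2019)]{BCHJ} Basrak, B., Cho, Y., Heiny, J. and Jung, P. (2019). Extreme eigenvalue statistics of $m$-dependent heavy-tailed matrices. arXiv:1910.08511.
\bibitem[Basrak and Segers(2009)]{BS} Basrak, B. and Segers, J. (2009). Regularly varying multivariate time series. \emph{Stochastic Process. Appl.} 119, 1055--1080.
\bibitem[Belinschi et al.(2009)]{BDG} Belinschi, S., Dembo, A. and Guionnet, A. (2009). Spectral measure of heavy tailed band and covariance random matrices. \emph{Comm. Math. Phys.} 289, 1023--1055.
\bibitem[Ben Arous and Guionnet(2008)]{BAG} Ben Arous, G. and Guionnet, A. (2008). The spectrum of heavy tailed random matrices. \emph{Comm. Math. Phys.} 278, 715--751.
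\bibitem[Benaych-Georges and Cabanal-Duvillard(2012)]{BGCD} Benaych-Georges, F. and Cabanal-Duvillard, T. (2012). \MP\ theorem and Bercovici--Pata bijections for heavy-tailed or localized vectors. \emph{ALEA} 9, 685--715.
\bibitem[Bingham et al.(1987)]{BGT} Bingham, N., Goldie, C. and Teugels, J. (1987). \emph{Regular Variation}. Cambridge University Press.
\bibitem[Davis and Hsing(1995)]{DH} Davis, R. and Hsing, T. (1995). Point process and partial sum convergence for weakly dependent random variables with infinite variance. \emph{Ann. Probab.} 23, 879--917.
\bibitem[Davis et al.(2014)]{DPS} Davis, R., Pfaffel, O. and Stelzer, R. (2014). Limit theory for the largest eigenvalues of sample covariance matrices with heavy-tails. \emph{Stochastic Process. Appl.} 124, 18--50.
\bibitem[Dong et al.(2026)]{DHY} Dong, Z., Heiny, J. and Yao, J. (2026). Quadratic form of heavy-tailed self-normalized random vector with applications in $\alpha$-heavy \MP\ law. arXiv:2603.07132.
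\bibitem[Heiny and Yao(2022)]{HY} Heiny, J. and Yao, J. (2022). Limiting distributions for eigenvalues of sample correlation matrices from heavy-tailed populations. \emph{Ann. Statist.} 50, 3249--3280.
\bibitem[Kulik and Soulier(2020)]{KS} Kulik, R. and Soulier, P. (2020). \emph{Heavy-Tailed Time Series}. Springer.
\bibitem[Last and Penrose(2017)]{LP} Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.
\bibitem[Mar\v{c}enko and Pastur(1967)]{MP} Mar\v{c}enko, V. and Pastur, L. (1967). Distribution of eigenvalues for some sets of random matrices. \emph{Math. USSR-Sb.} 1, 457--483.
\bibitem[Merlev\`ede and Peligrad(2016)]{MePe} Merlev\`ede, F. and Peligrad, M. (2016). On the empirical spectral distribution for matrices with long memory and independent rows. \emph{Stochastic Process. Appl.} 126, 2734--2760.
\bibitem[Pfaffel and Schlemm(2011)]{PfS} Pfaffel, O. and Schlemm, E. (2011). Eigenvalue distribution of large sample covariance matrices of linear processes. \emph{Probab. Math. Statist.} 31, 313--329.
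\bibitem[Planini\'c and Soulier(2018)]{PlS} Planini\'c, H. and Soulier, P. (2018). The tail process revisited. \emph{Extremes} 21, 551--579. Numbering as in arXiv:1706.04767.
\bibitem[Silverstein(1995)]{Sil} Silverstein, J. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. \emph{J. Multivariate Anal.} 55, 331--339.
\bibitem[Tyrtyshnikov and Zamarashkin(1998)]{TZ} Tyrtyshnikov, E. and Zamarashkin, N. (1998). Spectra of multilevel Toeplitz matrices: advanced theory via simple matrix relationships. \emph{Linear Algebra Appl.} 270, 15--27.
\bibitem[Yao(2012)]{Yao} Yao, J. (2012). A note on a \MP\ type theorem for time series. \emph{Statist. Probab. Lett.} 82, 22--28.
\bibitem[Yaskov(2015)]{Yas} Yaskov, P. (2015). The necessary and sufficient conditions in the Marchenko--Pastur theorem. arXiv:1511.02711.
\end{thebibliography}

\end{document}
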